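# Near-Optimal Online Bayesian Matching in Spatial Markets of Any Density, Given a Small Slack in Pickup Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal online policy for Bayesian bipartite matching is PSPACE-hard to approximate beyond some constant factor. We give approximation schemes for the ridesharing instances that motivate the problem. Each rider has a pickup radius, and the value of a match is nonincreasing in distance. Locations, radii and arrival probabilities are arbitrary. Our benchmark is the optimal online policy when every pickup is lengthened by an $\varepsilon$ fraction of the rider's radius. In metrics of fixed doubling dimension, we obtain a $1-\varepsilon$ fraction of this benchmark in polynomial time. On planar and minor-free road networks with weights in $[0,1]$, we lose at most $\varepsilon$ times the largest achievable expected number of rides. Both the slack and a restriction on the metric are necessary, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The proof shows that, up to these errors, value-to-go is a sum of rider prices and exact values of markets with constantly many drivers.

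## 1 Introduction

A ridesharing platform must assign a driver to each request before it learns where later requests will appear. *Online Bayesian bipartite matching (OBBM)* models this task. Drivers are offline nodes, riders arrive according to known probabilities, and every match is final.

The best possible policy, $\mathrm{OPT}_{on}$, is defined by a dynamic program whose entries are called *values-to-go (VTG)*. The program has a state for every subset of drivers, and its value is PSPACE-hard to approximate within some constant (Papadimitriou et al., 2021).

Hayderi, Saberi, Vitercik and Wikum (2024) found that a graph neural network (GNN) trained on the exact VTG of 16-node graphs makes good decisions on much larger ones. To explain this, they proved that VTG is locally approximable on bipartite random geometric graphs (b-RGGs). Their theorem requires the $N$ nodes to be drawn from a smooth distribution on $[0,1]^d$, with connection radius $O(N^{-1/d})$. A typical rider then has a constant number of drivers in range. A city, however, can have a crowded center, empty outskirts and a road metric. We ask whether geometry alone reduces VTG to small markets.

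### 1.1 Our contributions

We show that it does, provided that the benchmark's pickups are lengthened by an $\varepsilon$ fraction of each rider's radius. We call this the *slack benchmark*. With a 15-minute limit and $\varepsilon=1/100$, the slack is nine seconds.

**Key challenges.** A dense market cannot in general be cut into small pieces while keeping most of its edges. With one common radius in fixed dimension, one could round drivers to a few locations per region and count them. This fails when radii span many scales, since drivers who look alike to one rider are distinct to another. It also fails on road networks, where a region can contain arbitrarily many well-separated drivers.

We therefore organize the drivers in two ways at once. Small *clusters* run exact dynamic programs, and much larger *pools* hold drivers who can substitute for one another. Clusters coordinate only in expectation, and the pools absorb the fluctuations.

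**Theoretical guarantees.** For fixed $\varepsilon$ and a fixed class of metrics, our algorithms run in polynomial time. The degree of the polynomial does not depend on $\varepsilon$.

- In fixed doubling dimension, we obtain a $1-\varepsilon$ fraction of the slack benchmark (Theorem 3.7). There is no assumption on density or on the range of radii and fares.
- On planar or minor-free road networks with weights in $[0,1]$, we come within $\varepsilon\nu$ of the slack benchmark, where $\nu$ is the largest expected number of rides it could complete (Theorem 3.8). This is a $(1-\varepsilon)$-approximation when positive match values lie within a constant factor of each other.
- On uniform b-RGGs in fixed dimension, with match values concave in distance up to the radius, the slack disappears. We obtain a $1-\varepsilon$ fraction of $\mathrm{OPT}_{on}$, in expectation over the graph, at every connection radius (Corollary 3.9).

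**Limits.** Without slack, VTG is NP-hard to approximate within some constant, even in the Euclidean plane or on a star. With slack, it remains hard in general metrics (Theorem 4.1).

### 1.2 Related work

**Online Bayesian bipartite matching.** Papadimitriou et al. (2021) gave a $0.51$-approximation to $\mathrm{OPT}_{on}$ on general graphs, and Braverman et al. (2022) reached $1-1/e$. The best ratio we know of in the literature is $0.678$ (Braverman et al., 2024). The theorem of Hayderi et al. allows arbitrary edge weights but needs sparse random locations. Ours allow arbitrary locations but tie weights to distance. We know of no earlier approximation scheme for OBBM on worst-case spatial instances.

**Approximation schemes for online policies.** Two works are closest in method. Anari et al. (2019) treat laminar selection of constant depth with a linear program that enforces small constraints exactly and large ones in expectation. AmaniHamedani, Aouad and Saberi (2025) use a hybrid linear program and a buffer for stationary matching queues with abandonment. They obtain an approximation scheme for a cost–throughput objective in fixed Euclidean dimension, by reducing to a constant number of types per cell. Our finite-horizon problem has unboundedly many interacting types, and its pools are never replenished from outside.

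**Borrowed tools.** Our relaxation is that of a weakly coupled dynamic program (Adelman and Mersereau, 2008). Our simulated arrivals resemble the independent discarding of Braverman et al. (2024). Random shifts and portals go back to Baker (1994) and Arora (1998).

## 2 Notation and Background

### 2.1 Online Bayesian bipartite matching

There are a set $L$ of $n\ge1$ drivers and a set $R=R_1\sqcup\dots\sqcup R_m$ of riders. In round $t$, at most one rider from $R_t$ arrives, namely rider $j$ with probability $p_j>0$. Rounds are independent. The model of Hayderi et al. is the case $|R_t|=1$. An arriving rider $j$ may be matched at once to an unused driver $u$, earning $w_{ju}\ge0$.

Let $\mathcal V_S(w)$ be the optimal online value using the drivers $S\subseteq L$, and let $\mathcal V(w)=\mathcal V_L(w)$. The VTG of any state is the value of a subinstance, so our results apply to every state. Let
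$$\nu(w)=\mathcal V(\mathbf 1[w>0])\le\min\Big\{n,\sum_jp_j\Big\}$$
be the largest expected number of positive-weight matches. For $\lambda\in\mathbb R^R$, the matrix $(w-\lambda)^+$ has entries $\max\{w_{ju}-\lambda_j,0\}$.

We use the following observation from Hayderi et al.

**Lemma 2.1.** *Let $F$ be a random set of pairs, independent of the arrivals, that contains each positive-weight pair with probability at least $c$. Then $\mathbb E\,\mathcal V(w\mathbf 1_F)\ge c\,\mathcal V(w)$.*

*Proof.* Simulate $\mathrm{OPT}_{on}$ and make only its matches in $F$. ∎

### 2.2 Spatial instances

**Definition 2.2.** In a *spatial instance*, each node has a location in a finite metric space $(X,\operatorname{dist})$. Rider $j$ has a radius $\Delta_j>0$ and a nonincreasing function $g_j\ge0$ that vanishes beyond $\Delta_j$. The true weights and the *slack weights* are
$$w_{ju}=g_j(\operatorname{dist}(j,u)),\qquad w^\varepsilon_{ju}=g_j(\operatorname{dist}(j,u)+\varepsilon\Delta_j).$$

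The slack benchmark is $\mathcal V(w^\varepsilon)$. For example, $g_j(s)=(\Delta_j-s)^+$ is a fare minus a pickup cost. In that case $\mathcal V(w)-\mathcal V(w^\varepsilon)$ is at most $\varepsilon$ times the expected fares collected by $\mathrm{OPT}_{on}$.

We consider two classes of metrics.

- $X$ has *doubling dimension* at most $d$ if every ball is covered by $2^d$ balls of half its radius. We take $d\ge1$. Subsets of a $d$-dimensional normed space have doubling dimension $O(d)$.
- A *$K_r$-minor-free road network* is the shortest-path metric of a given connected graph with positive edge lengths and no $K_r$ minor. Planar graphs qualify with $r=5$.

Throughout, $\varepsilon\in(0,1/2]$, input numbers are rational, and each $g_j$ can be evaluated in polynomial time. An algorithm is *efficient* if, for fixed $d$ or $r$, its running time is a function of its accuracy parameters times a polynomial in the input size.

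## 3 Theoretical Guarantees

Section 3.1 decomposes spatial instances into clusters and pools. Section 3.2 turns any such decomposition into an estimate of VTG and a policy. Appendix A contains complete proofs.

### 3.1 Decomposition into clusters and pools

**Definition 3.1.** A *pooled decomposition* of $w$ with cluster size $K$ consists of:

1. weights $\hat w$ with $0\le\hat w\le w$;
2. a partition of $L$ into *clusters* of at most $K$ drivers, and a *home cluster* $h(j)$ for each rider;
3. a family of subsets of $L$, called *pools*.

A pair $(j,u)$ is *remote* if $\hat w_{ju}>0$ and $u\notin h(j)$. Each remote pair must be assigned a pool $P(j,u)\ni u$ such that
$$w_{ju'}\ge\hat w_{ju}\qquad\text{for every }u'\in P(j,u).\tag{1}$$

Decisions within a cluster are correlated, so pools must be much larger than clusters. The next lemma creates this gap. A *piece* of a tree is a connected set of its vertices.

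**Lemma 3.2.** *Let $T$ be a rooted tree with at most $D$ children per vertex, in which each driver occupies its own leaf. Let $A,J\ge1$ be integers. In polynomial time one can sample a number $K\le(A(D+1))^J$ and two partitions of $T$ into pieces, called fine and coarse, such that:*

1. *each fine piece has between $1$ and $K$ drivers;*
2. *either $T$ is the only coarse piece, or each coarse piece has at least $AK$ drivers;*
3. *any two vertices lie in the same coarse piece but different fine pieces with probability at most $1/J$.*

*Proof sketch.* Build nested partitions with geometrically decreasing piece sizes, and choose two consecutive ones at random. Two vertices become separated at only one step. ∎

**Theorem 3.3.** *Given a spatial instance in either class of metrics, $\varepsilon$, and an integer $A\ge1$, one can efficiently sample a pooled decomposition with*
$$\hat w\le w^\varepsilon\qquad\text{and}\qquad\mathbb E\,\mathcal V(\hat w)\ge(1-\varepsilon)\mathcal V(w^\varepsilon).$$
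*Its cluster size $K$ and its pools satisfy the following.*

1. *In doubling dimension $d$, the pools are disjoint, each has at least $AK$ drivers, and $K\le A^{O(1/\varepsilon)}\,2^{O(d(d+\log(1/\varepsilon))/\varepsilon^2)}$.*
2. *On a $K_r$-minor-free road network, there are at most $n/(AK)$ pools, and $K$ is bounded in terms of $r$, $\varepsilon$ and $A$.*

*Proof sketch.* Place each rider in a random hierarchy of cells, at the scale of the rider's radius. Fine pieces give the clusters. In the doubling case, a coarse piece below the rider has small diameter and serves as a pool. On road networks, we subdivide the hierarchy so that a pickup crossing between coarse pieces passes near one of a few portals. Balls around those portals serve as additional pools. ∎

### 3.2 Approximation of value-to-go by small markets

Fix a pooled decomposition.

**A relaxation.** For a cluster $C$, let $Y_C$ be the set of vectors $(y_{ju})_{j\in R,u\in C}$ achievable by randomized online policies on the drivers $C$ that use only pairs with $\hat w_{ju}>0$. Here $y_{ju}$ is the probability of matching $j$ to $u$, given that $j$ arrives. Define
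$$\Phi=\max\Big\{\sum_{j,u}p_j\hat w_{ju}y_{ju}\ :\ y|_C\in Y_C\ \text{ for all }C,\quad\sum_uy_{ju}\le1\ \text{ for all }j\Big\}.\tag{2}$$

**Lemma 3.4.** *Program (2), together with a policy for each cluster, can be solved in time $2^{O(K)}$ times a polynomial. Moreover,*
$$\mathcal V(\hat w)\le\Phi=\min_{\lambda\ge0}\Big\{\sum_jp_j\lambda_j+\sum_C\mathcal V_C\big((\hat w-\lambda)^+\big)\Big\}.\tag{3}$$

*Proof sketch.* Describe $Y_C$ by the probabilities of the $2^{|C|}$ states in each round, and dualize the rider constraints. ∎

**Rounding through pools.** Let $y$ solve (2). For each rider $j$, driver $u\notin h(j)$, set
$$\varphi_j=1-(1-\varepsilon)\sum_{u'\in h(j)}y_{ju'}\ \ge\varepsilon,\qquad q_{ju}=\frac{(1-\varepsilon)y_{ju}}{\varphi_j}.$$
The rider constraint gives $\sum_{u\notin h(j)}q_{ju}\le1$.

For each driver $u$ and pool $P$, let $x_{uP}$ be the sum of $p_jy_{ju}$ over remote pairs $(j,u)$ assigned to $P$. A cluster policy uses $u$ at most once, so $\sum_Px_{uP}\le1$. The algorithm takes numbers $\rho_{uP}\ge x_{uP}$ that vanish for $u\notin P$ and satisfy $\sum_P\rho_{uP}\le1$. It keeps a *stock* of unused drivers for each pool.

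> **Algorithm 1.** At the start, each cluster independently *rests* with probability $\varepsilon$ and is otherwise *active*. Each driver $u$ of a resting cluster joins at most one stock, that of $P$ with probability $\rho_{uP}$. Then, in each round:
>
> 1. Each active cluster $C$ feeds an arrival to its policy. If the real arrival has home $C$, it is used. Otherwise $C$ privately samples the round's outcome (possibly no rider), conditioned on its not having home $C$.
> 2. Suppose the policy of $C$ selects $u$ for $j$. If $h(j)=C$, match them. Otherwise deposit $u$ in the stock of $P(j,u)$ at the end of the round.
> 3. The real rider $j$ independently draws at most one *label*, equal to $u\notin h(j)$ with probability $q_{ju}$. If $j$ is unmatched and has label $u$, then $j$ *requests* a driver from $P(j,u)$. If that stock is nonempty, match $j$ to any driver in it.

**Lemma 3.5.** *Let $A\ge36/\varepsilon^5$. For suitable $\rho$, Algorithm 1 has expected weight under $w$ at least*

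1. *$(1-\varepsilon)^2\Phi$, if the pools are disjoint and each has at least $AK$ drivers;*
2. *$(1-\varepsilon)\Phi-\varepsilon n$, if $w\le1$ and there are at most $n/(AK)$ pools.*

*Proof sketch.* Deposits and requests have equal expectations in every round. With $\mu_P=\sum_u\rho_{uP}$, the stock of $P$ starts near $\varepsilon\mu_P$ and fluctuates by $O(\sqrt{K\mu_P/\varepsilon})$. ∎

**Removing surplus drivers.** An error of $\varepsilon n$ is too large when most drivers are never needed. The next lemma replaces $n$ by the number of rides.

**Lemma 3.6.** *Let $0\le v\le w\le1$ be weight matrices and let $\delta\in(0,1/2]$. In polynomial time one can find $S\subseteq L$ with $|S|\le4\nu(v)/\delta^2$, and $\beta\in\mathbb R^R_{\ge0}$, such that:*

1. *$\mathcal V(v)\le\sum_jp_j\beta_j+\mathcal V_S((v-\beta)^+)$;*
2. *any policy on $S$ that earns $U$ under $(w-\beta)^+$ extends, with polynomial overhead, to a policy that earns at least $U+\sum_jp_j\beta_j-4\delta\nu(v)$ under $w$.*

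*Proof sketch.* Repeatedly solve a fractional matching with driver capacity $\delta$, and move the saturated drivers into $S$. Once the value stabilizes, the other drivers give rider $j$ a fallback worth about $\beta_j$. ∎

These pieces give the main theorems. Expected weights include the algorithm's own randomness.

**Theorem 3.7.** *For spatial instances of doubling dimension $d$, there is an online policy of expected weight at least $(1-\varepsilon)\mathcal V(w^\varepsilon)$. Its running time is $2^{O(K)}$ times a polynomial, where $K=2^{O(d(d+\log(1/\varepsilon))/\varepsilon^2)}$.*

*The algorithm also computes a number $\Phi$ of the form (3), with clusters of at most $K$ drivers, such that*
$$(1-\varepsilon)\mathcal V(w^\varepsilon)\le\Phi\le(1+\varepsilon)\mathcal V(w).$$
*The upper bound always holds. The lower bound holds with probability at least $1/2$, which can be amplified by taking the largest of several estimates.*

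**Theorem 3.8.** *For spatial instances on $K_r$-minor-free road networks with all $g_j\le1$, there is an efficient online policy of expected weight at least*
$$\mathcal V(w^\varepsilon)-\varepsilon\,\nu(w^\varepsilon).$$
*If every $g_j$ takes values in $\{0\}\cup[1/W,1]$ for a constant $W$, there is an efficient policy of expected weight at least $(1-\varepsilon)\mathcal V(w^\varepsilon)$.*

**Corollary 3.9.** *Fix a norm on $\mathbb R^d$. Fix any probabilities $p_j$, radii $\Delta_j$, and functions $g_j$ that are concave on $[0,\Delta_j]$. Then place all nodes independently and uniformly in $[0,1]^d$. There is an efficient policy whose weight, in expectation over locations and arrivals, is at least $(1-\varepsilon)\,\mathbb E\,\mathcal V(w)$.*

The corollary covers both fixed fares and fares minus distance.

## 4 Limits of the Guarantees

**Theorem 4.1.** *There is a constant $c>0$ such that approximating $\mathcal V(w)$ to relative error $c$ is NP-hard for spatial instances*

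1. *in the Euclidean plane;*
2. *on edge-weighted stars;*
3. *in general metrics, with $w^{1/3}=w$.*

*This holds even if every $|R_t|=1$, each $g_j$ is constant on $[0,\Delta_j]$, and positive weights lie within a constant factor of each other.*

*Proof sketch.* We encode maximum independent set using low-probability test riders, in the spirit of Papadimitriou et al. (2021). A disk cannot isolate an arbitrary pair of drivers, but it can pick out one driver together with a prefix of a second list. Valuable future riders make the unwanted part of the prefix too costly to use. ∎

On these instances the value of a policy can be estimated by simulation. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither the slack nor the restriction on the metric can be dropped from Theorems 3.7 and 3.8.

## 5 Conclusions

Sparsity and randomness are not needed for spatial matching to be tractable. Up to a small slack in distance, formula (3) reduces a low-dimensional market to one price per rider and the exact VTG of markets with constantly many drivers. This lends support to learning VTG from small markets, although we prove nothing about trained GNNs, and our bounds on $K$ are far from practical.

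Three questions remain. Does the multiplicative guarantee hold on road networks with unbounded weight ratios? Can a shallow GNN compute adequate clusters and prices? Can pools be maintained when drivers enter and leave the market?

## Appendix A: Proofs

### A.1 Proof of Lemma 3.2

We first show that a piece with at least $k\ge1$ drivers splits into pieces with between $k$ and $(D+1)k$ drivers. Sweep it from the leaves upward. Whenever the uncut part of the current vertex's subtree has at least $k$ drivers, cut it off. Each such part has at most $\max\{1,D(k-1)\}\le Dk$ drivers. Any remainder at the top is connected and has fewer than $k$ drivers. Merge it with an adjacent part.

Let $k_i=(A(D+1))^i$ and $\Pi_{J+1}=\{T\}$. For $i=J,\dots,0$, obtain $\Pi_i$ by applying this procedure, with $k=k_i$, to every piece of $\Pi_{i+1}$ that has at least $k_i$ drivers. By induction, either $n<k_i$ and $\Pi_i=\{T\}$, or every piece of $\Pi_i$ has between $k_i$ and $(D+1)k_i$ drivers.

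Choose $i$ uniformly from $\{0,\dots,J-1\}$. Let $\Pi_i$ be the fine partition, $\Pi_{i+1}$ the coarse one, and $K=(D+1)k_i$. Since $AK=k_{i+1}$, items 1 and 2 hold. The partitions are nested, so the event in item 3 occurs for at most one $i$. ∎

### A.2 Proof of Theorem 3.3

We use three known results, each with an efficient construction.

**(F1) Random hierarchies.** Both classes of metrics admit random nested partitions $(\pi_i)_{i\in\mathbb Z}$ of $X$, with $\pi_i=\{X\}$ for large $i$. The cells of $\pi_i$ have diameter at most $2^i$, and
$$\Pr[\pi_i\text{ separates }x\text{ and }x']\le\gamma\operatorname{dist}(x,x')/2^i$$
for some $\gamma\ge1$.

In doubling dimension $d$, we have $\gamma=2^{O(d)}$, and each cell of $\pi_i$ contains $2^{O(d)}$ cells of $\pi_{i-1}$ (Talwar, 2004; see Cohen-Addad et al., 2018, Lemma 2.3). On $K_r$-minor-free networks, $\gamma$ depends only on $r$. Klein et al. (1993) and Fakcharoenphol and Talwar (2003) give such a partition at each single scale. Refining each partition by all coarser ones makes them nested and at most doubles $\gamma$.

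**(F2) Shortcut partitions** (Chang et al., 2023, Theorem 1.2). There is a constant $\kappa_r$ such that, for every $s>0$, a $K_r$-minor-free network has a partition into connected *districts* of diameter at most $s$ with the following property. Contract each district to a vertex. For any $x,x'$, the contracted graph has a path between their districts with at most $\kappa_r\lceil\operatorname{dist}(x,x')/s\rceil$ edges, and every district on this path meets a shortest $x$–$x'$ path.

**(F3) Deletion to bounded treewidth** (DeVos et al., 2004; Demaine et al., 2005). For every $k\ge2$, the vertices of a $K_r$-minor-free graph split into $k$ classes such that deleting any one class leaves treewidth $O_r(k)$. A tree decomposition of this width can be found efficiently (Bodlaender, 1996).

**The hierarchy.** Let
$$\eta=\varepsilon/5,\qquad J=\lceil1/\eta\rceil,\qquad b=\lceil\log_2(\gamma/\eta^2)\rceil,\qquad\Lambda=\lceil b/\eta\rceil.$$
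Sample (F1), and independently retain only the levels in a uniformly random residue class modulo $\Lambda$. For rider $j$, let $i(j)$ be the largest retained level with $2^{i(j)}\le\eta\Delta_j$. Let $Q_j$ be the cell of level $i(j)+\Lambda$ that contains $j$.

The level $i(j)+\Lambda$ is uniform on the first $\Lambda$ integers above $\log_2(\eta\Delta_j)$. So $2^{i(j)+\Lambda}\ge\gamma\Delta_j/\eta$ with probability at least $1-b/\Lambda\ge1-\eta$. By (F1),
$$\Pr[u\notin Q_j]\le2\eta\qquad\text{whenever }\operatorname{dist}(j,u)\le\Delta_j.\tag{4}$$

Let $T_0$ be the inclusion tree of the cells at retained levels. Its top level has the single cell $X$ and lies above every $i(j)+\Lambda$. Its bottom level is $\min_ji(j)$. Below each bottom cell, attach its drivers as the leaves of a binary tree. The tree $T_0$ has polynomial size.

In each of the two cases we define a tree $T$, place the riders on its vertices, and call some pairs *intact*. Each pair with $w^\varepsilon_{ju}>0$ will be intact with probability at least $1-3\eta$. We then apply Lemma 3.2 to $T$. The clusters are the driver sets of the fine pieces, and $h(j)$ comes from the fine piece containing $j$.

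We *keep* an intact pair unless its ends lie in the same coarse piece but different fine pieces. Set $\hat w=w^\varepsilon$ on kept pairs and $\hat w=0$ elsewhere. Each positive pair is kept with probability at least $1-4\eta$, so Lemma 2.1 gives the bound on $\mathbb E\,\mathcal V(\hat w)$. The ends of every remote pair lie in different coarse pieces. If $T$ is the only coarse piece, no pools are needed. Otherwise we construct them as follows.

**Doubling metrics.** Take $T=T_0$, so that $D=2^{O(d\Lambda)}$. Place $j$ on the vertex $Q_j$, and call $(j,u)$ intact if $u\in Q_j$. The pools are the driver sets of the coarse pieces. They are disjoint and have size at least $AK$.

Let $(j,u)$ be remote. The coarse piece of $u$ is connected, contains a descendant of $Q_j$, and omits $Q_j$. It therefore lies in the subtree of one child of $Q_j$. That child has diameter at most $2^{i(j)}\le\varepsilon\Delta_j$. Hence every driver $u'$ of the piece has $\operatorname{dist}(j,u')\le\operatorname{dist}(j,u)+\varepsilon\Delta_j$, which gives (1). The bound on $K$ follows from $K\le(A(D+1))^J$.

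**Road networks.** Let $\ell=\lceil2^\Lambda/\eta\rceil+1$. For each retained level $i$, apply (F2) to the whole network with $s=2^i$, and fix a *portal* vertex in each district. The contracted graph is $K_r$-minor-free. Using (F3), delete a random class, so that each district is deleted with probability at most $\eta/(\kappa_r\ell+1)$. What remains has a rooted tree decomposition with bags of size at most $\tau=\tau(r,\varepsilon)$.

We build $T$ from $T_0$. For each cell $Q$ of level $i+\Lambda$ whose children are cells of level $i$, do the following.

- Detach the children of $Q$, and hang a copy of the level-$i$ tree decomposition below $Q$.
- For each child $Q'$, fix a point $z(Q')\in Q'$. Attach $Q'$ below a bag of this copy that contains the district of $z(Q')$.
- Place each rider $j$ with $Q_j=Q$ on a bag of this copy that contains the district of $j$.

If a required district was deleted, use any bag. By duplicating bags we can ensure that $D=2$.

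Suppose $\operatorname{dist}(j,u)\le\Delta_j$ and $u\in Q_j$. Write $i=i(j)$, let $Q'$ be the child cell of $Q_j$ containing $u$, and let $z=z(Q')$. Since $\Delta_j<2^{i+\Lambda}/\eta$, we have $\operatorname{dist}(j,z)\le\Delta_j+2^i\le\ell2^i$. So the path from $j$ to $z$ given by (F2) has at most $\kappa_r\ell+1$ districts. Call $(j,u)$ intact if none of them is deleted. With (4), every positive pair is intact with probability at least $1-3\eta$.

For a vertex $v$ of $T$, let $\mathcal P_v$ consist of the following sets:

- the set of drivers in the subtree of $v$;
- if $v$ is a bag of a level-$i$ decomposition, the sets $\{u'\in L:\operatorname{dist}(c,u')\le a2^i\}$, where $c$ is the portal of a district in the bag and $a\in\{0,\dots,\ell+2\}$.

Thus $|\mathcal P_v|\le B:=1+\tau(\ell+3)$. Apply Lemma 3.2 with $AB$ in place of $A$. The pools are the members of $\mathcal P_v$, as $v$ ranges over the top vertices of the coarse pieces. There are at most $B\cdot n/(ABK)=n/(AK)$ of them.

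It remains to check (1). Let $(j,u)$ be remote, with $i,Q',z$ as above. The path in $T$ from $j$ to $u$ crosses between coarse pieces, so it contains the top vertex $v$ of one. This path runs through bags of the copy below $Q_j$, then enters $Q'$ and descends to $u$.

If $v$ is $Q'$ or lies below it, the drivers in the subtree of $v$ include $u$ and lie in $Q'$. They satisfy (1), because $Q'$ has diameter at most $\eta\Delta_j$.

Otherwise $v$ is a bag on the tree path between a bag containing the district of $j$ and a bag containing the district of $z$. In a tree decomposition, the bags that meet a connected subgraph form a subtree. Since $(j,u)$ is intact, $v$ therefore contains a district of the path from (F2). The portal $c$ of this district is within $2^i$ of a point on a shortest $j$–$z$ path. Using $\operatorname{dist}(u,z)\le2^i$, we get
$$\operatorname{dist}(c,u)\le(\ell+2)2^i,\qquad\operatorname{dist}(j,c)+\operatorname{dist}(c,u)\le\operatorname{dist}(j,u)+4\cdot2^i.$$
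Take the pool around $c$ with $a=\lceil\operatorname{dist}(c,u)/2^i\rceil$. It contains $u$, and each of its drivers $u'$ satisfies
$$\operatorname{dist}(j,u')\le\operatorname{dist}(j,u)+5\cdot2^i\le\operatorname{dist}(j,u)+\varepsilon\Delta_j.$$
This gives (1). ∎

### A.3 Proof of Lemma 3.4

For each cluster $C$, introduce nonnegative variables $z_t(S)$ for $S\subseteq C$ and $f_j(S,u)$ for $u\in S$. Set $f_j(S,u)=0$ if $\hat w_{ju}=0$. Impose $z_1(S)=\mathbf 1[S=C]$, and
$$\sum_{u\in S}f_j(S,u)\le z_t(S)\quad(j\in R_t),\qquad y_{ju}=\sum_{S\ni u}f_j(S,u),$$
$$z_{t+1}(S)=z_t(S)+\sum_{j\in R_t}p_j\Big(\sum_{u\in C\setminus S}f_j(S\cup\{u\},u)-\sum_{u\in S}f_j(S,u)\Big).$$

Any online policy that uses only positive pairs gives a solution, even if it also uses drivers outside $C$. Take $z_t(S)$ to be the probability that $S$ is the unused part of $C$ before round $t$. Take $f_j(S,u)$ to be the probability, given that $j$ arrives, of being in this state and choosing $u$. The constraints hold because the state is independent of the current arrival.

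Conversely, given a solution, choose $u$ for $j\in R_t$ in state $S$ with probability $f_j(S,u)/z_t(S)$. By induction on $t$, the state has law $z_t$. So these constraints describe $Y_C$, and (2) is a linear program of size $2^K$ times a polynomial. The optimal policy for $\hat w$ gives a feasible point, whence $\mathcal V(\hat w)\le\Phi$.

Finally, dualize the constraint of rider $j$ with multiplier $p_j\lambda_j$. The maximization separates over clusters. Skipping a match of nonpositive weight never hurts, so cluster $C$ contributes $\mathcal V_C((\hat w-\lambda)^+)$. Linear programming duality gives (3). ∎

### A.4 Proof of Lemma 3.5

**Marginals.** The arrivals fed to an active cluster are independent across rounds and have the true law. Hence its policy selects $u$ for $j$ with overall probability $(1-\varepsilon)p_jy_{ju}$.

Given that $j$ really arrives, $j$ is unmatched at home with probability $\varphi_j$. So $j$ makes a request with label $u$ with probability $p_j\varphi_jq_{ju}=(1-\varepsilon)p_jy_{ju}$. By (1), a successful request earns at least $\hat w_{ju}$. If no request failed, the expected weight would be at least $(1-\varepsilon)\Phi$.

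**The stock.** Fix a pool $P$ with $\mu=\mu_P=\sum_u\rho_{uP}>0$. Other pools receive no requests. Fix a round $t$. Let $Z$ be the initial stock of $P$, plus its deposits before round $t$, minus its requests before round $t$. The actual stock is at least $Z$. Deposits and requests have equal expectations, so $\mathbb EZ=\varepsilon\mu$.

Write $Z=\sum_CZ_C$ with $Z_C=a_C-b_C+c_C$, where all counts refer to the time before round $t$:

- $a_C$ counts the drivers of $C$ placed in the stock of $P$, initially or by deposit;
- $b_C$ counts the real riders $j$ with home $C$ whose label $u$ has $P(j,u)=P$;
- $c_C$ counts those among the latter who were matched at home.

We have $a_C,c_C\in[0,K]$ and $c_C\le b_C$, and $b_C$ is a sum of independent indicators. Also $\sum_C\mathbb Ea_C\le\mu$ because $x\le\rho$, and $\sum_C\mathbb Eb_C\le\mu/\varepsilon$ because $\varphi_j\ge\varepsilon$. Therefore
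$$\sum_C\operatorname{Var}Z_C\le3\sum_C\big(K\,\mathbb Ea_C+\mathbb Eb_C+K\,\mathbb Eb_C\big)\le9K\mu/\varepsilon.\tag{5}$$

**Dependence between clusters.** The $Z_C$ need not be independent, since only one rider arrives per round. We claim that
$$\operatorname{Var}Z\le4\sum_C\operatorname{Var}Z_C.\tag{6}$$

Draw all of the algorithm's coins in advance. Let $\omega_C$ contain those of $C$, including the labels of riders with home $C$. Let $\xi_{s,C}$ be the real arrival in round $s$ if its home is $C$, and $\bot$ otherwise. Then $Z_C$ is a function of $\omega_C$ and $(\xi_{s,C})_s$.

Reveal all the $\omega_C$ first and then the real arrivals in order, and consider the Doob martingale of each $Z_C$. The first increments are independent across clusters, so their variances add.

Now condition on everything before round $s$. The increment for $C$ in round $s$ is a function of $\xi_{s,C}$. It thus equals a constant plus a variable $G_C$ that vanishes outside the event $E_C=\{\xi_{s,C}\ne\bot\}$. These events are disjoint, so at most one has probability above $1/2$. For every other cluster, Cauchy–Schwarz gives $(\mathbb EG_C)^2\le\mathbb EG_C^2/2$. Summing over those clusters,
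$$\operatorname{Var}\sum G_C\le\sum\mathbb EG_C^2\le2\sum\operatorname{Var}G_C.$$
Including the exceptional cluster costs another factor of at most $2$. Summing over the orthogonal martingale increments proves (6).

**Failed requests.** By (5), (6) and Chebyshev's inequality, $\Pr[Z\le0]\le36K/(\varepsilon^3\mu)$. The arrival in round $t$ and its label are independent of $Z$. So, for $j\in R_t$ and $P(j,u)=P$, the probability of a failed request with label $u$ is at most
$$p_jq_{ju}\Pr[Z\le0]\le(1-\varepsilon)p_jy_{ju}\cdot\frac{36K}{\varepsilon^4\mu_P}.$$
The expected weight of Algorithm 1 is therefore at least
$$(1-\varepsilon)\Big(\Phi-\sum_{P:\,\mu_P>0}\frac{36K}{\varepsilon^4\mu_P}\sum_{(j,u):\,P(j,u)=P}p_jy_{ju}\hat w_{ju}\Big).$$

In case 1, take $\rho_{uP}=\mathbf 1[u\in P]$. Then $\mu_P\ge AK$, and the subtracted term is at most $\varepsilon\Phi$. In case 2, take $\rho=x$. Each inner sum is then at most $\mu_P$, so the subtracted term is at most $(36K/\varepsilon^4)\cdot n/(AK)\le\varepsilon n$. ∎

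### A.5 Proof of Lemma 3.6

Write $\nu=\nu(v)$. For $S\subseteq L$, let $F(S)$ be the maximum of $\sum v_{ju}x_{ju}$ over $x\ge0$, supported on pairs with $u\notin S$ and $v_{ju}>0$, subject to
$$\sum_ux_{ju}\le p_j,\qquad\sum_jx_{ju}\le\delta.$$

A feasible $x$ defines a *fallback rule*. An arriving rider $j$ claims at most one driver, namely $u$ with probability $x_{ju}/p_j$. The claim succeeds if nobody claimed $u$ earlier. Earlier rounds claim $u$ with probability at most $\delta$, independently of the current round. So the pair $(j,u)$ succeeds with probability at least $(1-\delta)x_{ju}$.

It follows that $\sum x_{ju}\le2\nu$. Hence $F(S)\le2\nu$, and $x$ saturates at most $2\nu/\delta$ drivers.

Start with $S_0=\emptyset$. Obtain $S_{i+1}$ from $S_i$ by adding the drivers saturated in an optimal solution for $F(S_i)$. Among $0\le i<\lceil1/\delta\rceil$, choose the index minimizing $F(S_i)-F(S_{i+1})$. This difference is at most $2\delta\nu$. Put $S=S_{i+1}$, so that $|S|\le4\nu/\delta^2$.

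Let $\beta$ be the rider variables of an optimal dual solution for $F(S_i)$. Drivers outside $S$ are unsaturated, so their dual variables vanish by complementary slackness. Thus
$$v_{ju}\le\beta_j\quad(u\notin S),\qquad\sum_jp_j\beta_j\le F(S_i)\le F(S)+2\delta\nu.\tag{7}$$

Under $v$, a match of $j$ to $u$ earns at most $\beta_j+(v_{ju}-\beta_j)^+$, and the second term vanishes outside $S$. This proves item 1.

For item 2, simulate the given policy on $S$ alongside the fallback rule of an optimal solution for $F(S)$. The two use disjoint sets of drivers. Make the first policy's match if it has positive weight under $(w-\beta)^+$. Otherwise use the fallback, if its claim succeeds.

By (7), a fallback is worth at most $\beta_j$ under $v$. So each rider earns at least the sum of the two simulated rewards, with the fallback measured under $v$. The expected total is at least
$$U+(1-\delta)F(S)\ge U+\sum_jp_j\beta_j-4\delta\nu.\qquad∎$$

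### A.6 Proofs of the main theorems

**Theorem 3.7.** Apply Theorem 3.3 and Lemmas 3.4 and 3.5 with accuracy $\theta=\varepsilon/4$ and $A=\lceil36/\theta^5\rceil$. The expected weight is at least
$$(1-\theta)^2\,\mathbb E\Phi\ge(1-\theta)^3\mathcal V(w^\theta)\ge(1-\varepsilon)\mathcal V(w^\varepsilon).$$
For each sampled decomposition, Algorithm 1 is an online policy. Hence $\Phi\le\mathcal V(w)/(1-\theta)^2\le(1+\varepsilon)\mathcal V(w)$.

The variable $\mathcal V(w^\theta)-\mathcal V(\hat w)$ is nonnegative and has mean at most $\theta\mathcal V(w^\theta)$. By Markov's inequality, with probability at least $1/2$,
$$\Phi\ge\mathcal V(\hat w)\ge(1-2\theta)\mathcal V(w^\theta)\ge(1-\varepsilon)\mathcal V(w^\varepsilon).\qquad∎$$

**Theorem 3.8.** Apply Lemma 3.6 with $v=w^\varepsilon$ and $\delta=\varepsilon/16$. If $S$ is empty, the lemma already gives the result. Otherwise the drivers $S$ and the functions $(g_j-\beta_j)^+$ form a spatial instance on the same network, with value at most $|S|$.

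Apply Theorem 3.3 and Lemmas 3.4 and 3.5 to this instance, with accuracy $\theta=\delta^3$ and $A=\lceil36/\theta^5\rceil$. The resulting policy earns
$$U\ge(1-\theta)^2\,\mathcal V_S\big((w^\theta-\beta)^+\big)-\theta|S|\ge\mathcal V_S\big((v-\beta)^+\big)-3\theta|S|.$$
Here $3\theta|S|\le12\delta\nu(v)$. The two items of Lemma 3.6 now give a policy that earns at least $\mathcal V(v)-16\delta\nu(v)$, as required.

For the last statement, run this algorithm with $\varepsilon/W$ in place of $\varepsilon$. Then use $\nu(w^{\varepsilon/W})\le W\,\mathcal V(w^{\varepsilon/W})$ and $w^{\varepsilon/W}\ge w^\varepsilon$. ∎

**Corollary 3.9.** Let $\theta=\varepsilon/(2d+2)$. Write $w(\mathbf x)$ for the weights at locations $\mathbf x$. Concavity and $g_j\ge0$ give
$$g_j\big((1-\theta)s+\theta\Delta_j\big)\ge(1-\theta)g_j(s)$$
for $s\le\Delta_j$, and the inequality is trivial for larger $s$. Hence $w^\theta((1-\theta)\mathbf x)\ge(1-\theta)w(\mathbf x)$.

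Draw $\mathbf x$ uniformly, and mark each node independently with probability $(1-\theta)^d$. Define $\mathbf x'$ by scaling the marked nodes' locations by $1-\theta$, and placing the other nodes independently and uniformly in $[0,1]^d\setminus[0,1-\theta]^d$. Then $\mathbf x'$ is again uniform.

Both ends of a pair are marked with probability $(1-\theta)^{2d}$, independently of $\mathbf x$. Lemma 2.1 therefore gives
$$\mathbb E\,\mathcal V(w^\theta(\mathbf x'))\ge(1-\theta)^{2d+1}\,\mathbb E\,\mathcal V(w(\mathbf x)).$$
Apply Theorem 3.7 with accuracy $\theta$, and note that $(1-\theta)^{2d+2}\ge1-\varepsilon$. ∎

### A.7 Proof of Theorem 4.1

Maximum independent set is APX-hard on cubic graphs (Alimonti and Kann, 2000). A cubic graph $H$ on $N$ vertices has independence number $\alpha(H)\ge N/4$. So, for some rational $\sigma\in(0,1)$, it is NP-hard to estimate $\alpha(H)$ within $\sigma N$. Let $q=\sigma/12$, and let $e_1,\dots,e_M$ be the edges of $H$, where $M=3N/2$.

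**The instance.** There is a driver $v$ for each vertex and a driver $a_i$ for each edge $e_i$. Each round has one potential rider.

First, for each vertex $v$, a rider arrives with probability $1$ and has weight $q^2$ to $v$ only. Then come blocks $i=M,M-1,\dots,1$, in this order. Block $i$ contains:

- a *guard*, with probability $q^2$ and weight $q^{-2}$ to $a_i$ only;
- then, for each endpoint $v$ of $e_i$, a *test*, with probability $q$ and weight $1$ to exactly $v,a_1,\dots,a_i$.

We claim that
$$q^2\alpha(H)-6q^3N\ \le\ \mathcal V(w)-M(1+2q)\ \le\ q^2\alpha(H).\tag{8}$$

**Upper bound.** Take a deterministic optimal policy. It matches a fixed set $U$ of vertex drivers in the first phase. If a test from an earlier block uses $a_i$, credit that reward to block $i$. Credit every other reward from a block to that block.

Condition on the history before block $i$. If $a_i$ is already used, the block has credit $1$ and its guard earns nothing. Otherwise the guard earns at most $1$ in expectation. The two tests add at most $2q$. If both endpoints of $e_i$ lie in $U$, the tests can add credit only by using $a_i$, so they add at most $2q-q^2$.

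Let $e(U)$ be the number of edges inside $U$. Then
$$\mathcal V(w)\le M(1+2q)+q^2\big(|U|-e(U)\big)\le M(1+2q)+q^2\alpha(H).$$

**Lower bound.** Match a maximum independent set $U$ in the first phase, and serve every guard. Give a test in block $i$ its vertex driver if possible, and otherwise $a_i$ if possible.

Some endpoint $v$ of $e_i$ lies outside $U$. The expected number of tests in block $i$ that arrive together with its guard is $2q^3$. Without the guard, at most one test is lost. That happens only if both tests arrive and one of the two other tests of $v$ arrived earlier, which has probability at most $2q^3$. The total expected loss is at most $4q^3M=6q^3N$. This proves (8).

Since $\mathcal V(w)\le6N$, an estimate of $\mathcal V(w)$ with relative error $c=\sigma q^2/12$ determines $\alpha(H)$ within $6qN+6cN/q^2=\sigma N$.

**Embeddings.** In the first two cases, place each rider who has a single neighbor at that driver's location, with a sufficiently small radius.

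1. *The plane.* Put the vertex drivers at distinct points $(x_v,0)$ with $0\le x_v\le1/2$, and put $a_k$ at $(0,-k)$. The test for $v$ in block $i$ has radius $\Delta=(i+1/2)/2$ and location $(x_v,-\Delta)$. Its disk touches the horizontal axis only at $v$. It contains $a_k$ exactly when $x_v^2\le k(i+1/2-k)$, that is, when $k\le i$.

2. *A star.* Put each vertex driver on its own leaf at distance $M+1$ from the center, and put $a_k$ on its own leaf at distance $k$. The test for $v$ in block $i$ sits at $v$ and has radius $M+1+i$.

3. *A general metric.* Put adjacent riders and drivers at distance $1$, and all other pairs of nodes at distance $2$. Give every rider radius $3/2$. Then $w^{1/3}=w$. ∎
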